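# The Cost of Reaching Local Smoothness in Variance Reduced Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local smoothness speeds up variance reduced methods once their iterates lie in a ball around the optimum. We ask what it costs to reach that ball when the losses are smooth on it and arbitrary convex functions elsewhere. Suppose there are $n$ losses, the condition number on the ball is $\kappa$, and the starting point is $M$ radii from the optimum. We give an algorithm that uses $\tilde O(nM^{2/3}+M^2+\kappa)$ subgradients. It needs no global Lipschitz or smoothness constant, and the initial gradient enters only through its logarithm. All three terms are necessary for every randomized algorithm, so acceleration is impossible even three radii from the optimum. The dependence on the initial gradient cannot be removed: if that gradient is unrestricted, the complexity is $\tilde\Theta(nM^2+\kappa)$.

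## 1 Introduction

Our objective is

$$P(w)=n^{-1}\sum_{i=1}^n f_i(w),\qquad f_i(w)=\phi_i(w)+\frac\mu2\|w\|^2,$$

where the losses $\phi_i:\mathbb R^d\to\mathbb R$ are convex. The minimizer is $w^*$. A *query* $(i,w)$ returns $f_i(w)$ and a fixed choice of subgradient. A *pass* visits every loss.

When all $f_i$ are $L$-smooth, SVRG [2] halves the error with $O(n+L/\mu)$ queries, and accelerated methods [3] with $O(n+\sqrt{nL/\mu})$. Vainsencher, Liu and Zhang [1] observed that the smoothness constants $L_{i,r}$ on the ball $B(w^*,r)$ can be far smaller than the global ones. Their Local-SVRG gains a factor $\mathcal S(r)=\sum_iL_{i,\infty}/\sum_iL_{i,r}$, but only after certifying that it has reached the ball. Until then it pays for the curvature outside. That curvature is $1/\gamma$ for a hinge smoothed over width $\gamma$, exponential in the distance for a Poisson loss, and infinite for the hinge itself.

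Must this price be paid, or does smoothness on the ball already bound the cost of getting there? We make the question precise as follows.

**Definition 1.** A problem is *locally smooth* if every $\nabla f_i$ exists and is $L$-Lipschitz on $B(w^*,r)$, and $\|w^0-w^*\|\le D$ for the starting point $w^0$. We write $\kappa=L/\mu$ and $M=D/r\ge1$.

**Definition 2.** The *entry cost* $\mathcal Q(G)$ is the least number of queries with which a randomized algorithm, given $\mu,L,r,D$, finds a point of $B(w^*,r/4)$ with probability $2/3$. It must do so in every dimension, on every locally smooth problem whose averaged subgradient at $w^0$ has norm at most $G$.

From such a point the local theory of [1] takes over. Theorems 7, 11 and 12 show that for $M\ge10$,

$$\mathcal Q(G)=\begin{cases}\tilde\Theta\left(nM^{2/3}+M^2+\kappa\right)&\text{if }10M^2+3\sqrt\kappa\le G/(\mu r)\le\mathrm{poly}(nM\kappa),\\[2pt] \tilde\Theta\left(nM^2+\kappa\right)&\text{if }G=\infty.\end{cases}$$

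So the curvature outside the ball need not be paid for at all. On the other hand, local smoothness alone does not make sampling useful: for $G=\infty$ and $\kappa\le M^2$, a deterministic full gradient method is optimal up to logarithms.

The best earlier bound we know for this class is $\tilde O(n(M^2+\kappa))$. It comes from the normalized subgradient method, which needs only a growth bound at the optimum [4]. For $\kappa=n$ and $M=\sqrt n$, we reduce it from $n^2$ to $n^{4/3}$. Other analyses of local smoothness [5, 6] assume global smoothness as well.

The closest results concern ball oracle acceleration. It gives the exponent $2/3$ for the maximum of Lipschitz losses [7, 8] and for sums of $(L_0,L_1)$-smooth losses [9]. In both settings a global assumption ensures that sampling weights computed at one point remain valid nearby. Here a gradient may change by any factor over any distance, so we need a different method. The bound of [9] also contains logarithms of the initial error, and its authors ask for the optimal dependence. We show that such a dependence is necessary for our class, which does not settle the question for theirs.

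Our algorithm borrows multiplicative reweighting from Clarkson [10], and the balance between width and progress from Christiano et al. [11]. The lower bounds use random rotations and Nemirovski's function [12, 13], and the hidden chain of [7, 9]. Acceleration was already known to fail for nonsmooth functions under a quadratic upper bound [14]. The new constructions are those for the terms $\kappa$ and $nM^2$.

## 2 Reaching the ball with stochastic gradients

Local smoothness constrains every subgradient, however far from the ball it is taken. Let $g_i=\nabla f_i(w^*)$, so that $\sum_ig_i=0$. Define

$$h(y)=\max_{\|v\|\le r}\Big\{\langle y,v\rangle-\frac L2\|v\|^2\Big\},\qquad E_i(u,y)=h(y-g_i)+\frac\mu2\|u-w^*\|^2 .$$

Thus $h(y)=\|y\|^2/(2L)$ for $\|y\|\le Lr$, and $h(y)=r\|y\|-Lr^2/2$ otherwise. It is convex and satisfies

$$h(y)\ge\tfrac12\min\{\|y\|^2/L,\ r\|y\|\},\qquad \|y\|\le \tfrac{Lr}2+\tfrac{h(y)}r,\qquad h(y+y')\le2h(y)+2h(y').\tag{1}$$

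**Lemma 3.** *If $y\in\partial f_i(u)$, then $\langle y-g_i,u-w^*\rangle\ge E_i(u,y)$.*

*Proof.* For $\|v\|\le r$,
$$f_i(w^*)+\langle g_i,v\rangle+\tfrac L2\|v\|^2\ge f_i(w^*+v)\ge f_i(u)+\langle y,w^*+v-u\rangle.$$
Substitute $f_i(u)\ge f_i(w^*)+\langle g_i,u-w^*\rangle+\frac\mu2\|u-w^*\|^2$ and maximize over $v$. $\square$

We use only a weaker form. For a parameter $0<a\le1/12$ and some numbers $h_i\ge h(g_i)$,

$$\langle y-g_i,u-w^*\rangle\ge E_i(u,y)-ah_i\qquad\text{whenever }y\in\partial f_i(u).\tag{2}$$

### 2.1 The Probe algorithm

A sampled subgradient may be too large to follow, and clipping it introduces bias. We instead follow the sampled loss in short steps for a prescribed time $\sigma\le a/L$. A length $\ell\ge r$ limits the excursion.

---

**Algorithm 1** Probe$(i,w,\sigma)$

1. Set $u=w$, $\tau=0$, $W=0$.
2. Repeat until $\tau=\sigma$ or $\|u-w\|^2+aW\ge\ell^2$:
   - (a) Query $y\in\partial f_i(u)$ and set $s=\min\{\sigma-\tau,\ ar/\|y\|\}$.
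   - (b) Record an atom $(u,y)$ of mass $s$.
   - (c) Set $u\leftarrow u-sy$, $\ \tau\leftarrow\tau+s$, $\ W\leftarrow W+s\,h(y)$.
3. Return the recorded measure $\nu$.

---

The probe has mass $\tau$, and $W=\int h(y)\,d\nu$. We also write

$$Y=\int y\,d\nu,\qquad I=\int E_i\,d\nu,\qquad Z=\|Y\|^2+aW,\qquad b=\min\{\ell,W/r\}.$$

A probe is *blocked* if $\tau<\sigma$. We *complete* a probe using an earlier probe $\nu'$ of the same loss, by forming $\tilde\nu=\nu+\frac{\sigma-\tau}{\tau'}\nu'$. This measure has mass $\sigma$, and its integrals are denoted $\tilde Y,\tilde W,\tilde I$. Let $\beta=1/400$.

**Lemma 4.** *A probe makes at most $1+2W/(ar^2)$ queries. If $\nu'$ was started within $\ell/64$ of $w$ and $\sigma\le4\tau'$, then*

$$\langle\tilde Y-\sigma g_i,w-w^*\rangle-\frac\beta2\|\tilde Y\|^2\ \ge\ \frac{\tilde I}2+\frac Z4-\sigma h_i\Big(7a+\frac{3b}r\Big).\tag{3}$$

*The same holds without completion, with $Y,I,\tau$ in place of $\tilde Y,\tilde I,\sigma$.*

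*Proof.* Call a step *full* if $s\|y\|=ar$. All steps but the last are full, and in a blocked probe all are. A full step has $\|y\|\ge Lr$, so it adds at least $ar^2/2$ to $W$. This gives the query bound, and shows that the full steps have total length at most $2W/r$. By this and the stopping rule, every queried point is within $\min\{\ell,2W/r\}$ of $w$, and $\|Y\|\le2\ell$.

By (1), each step satisfies $s\|y\|^2\le2a\,h(y)$. Since $w-u_j=\sum_{k<j}s_ky_k$,
$$\sum_js_j\langle y_j,w-u_j\rangle=\tfrac12\|Y\|^2-\tfrac12\sum_js_j^2\|y_j\|^2\ge\tfrac12\|Y\|^2-aW.$$
Integrating (2) therefore gives

$$\langle Y-\tau g_i,w-w^*\rangle\ge I+\tfrac12\|Y\|^2-aW-\tau\big(ah_i+\|g_i\|\min\{\ell,2W/r\}\big).\tag{4}$$

Suppose the probe is blocked. Then $\ell^2\le Z\le(2W/r+ar/4)^2$, so $b\ge3\ell/8$. Multiply (4) for $\nu'$ by $(\sigma-\tau)/\tau'\le4$, and add it to (4). The vector added to $Y$ has norm at most $8\ell$. Moving the starting point of $\nu'$ to $w$ therefore costs at most $\ell^2/8+(\sigma-\tau)\|g_i\|\ell/64$. Since $\ell^2\le Z$ and $65\ell/64\le3b$,

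$$\langle\tilde Y-\sigma g_i,w-w^*\rangle\ge\tilde I+\tfrac12\|Y\|^2-\tfrac Z8-a\tilde W-\sigma\big(ah_i+3b\|g_i\|\big),\qquad\|\tilde Y\|\le9\sqrt Z .$$

For an unblocked probe both inequalities follow at once from (4). So do their analogues for an uncompleted probe.

Now $\frac12\|Y\|^2=\frac12Z-\frac12aW$ and $\frac\beta2\|\tilde Y\|^2\le Z/8$. By (1),
$$3\sigma b\|g_i\|\le\tfrac32aW+3\sigma h_ib/r,\qquad \tilde W\le2\tilde I+2\sigma h_i.$$
The terms in $W$ and $\tilde W$ cost at most $3a\tilde W\le\tilde I/2+6a\sigma h_i$ in total, which proves (3). $\square$

### 2.2 The Probing SVRG algorithm

A *table* is a list of pairs $(u_i,y_i)$, and its *error* is $n^{-1}\sum_iE_i(u_i,y_i)$. It takes the place of the reference point of SVRG. Algorithm 2 reduces this error by a constant factor.

The harmful term in (3) is $h_ib/r$. Occasional passes measure $b$ and raise a weight $\omega_i$ on the losses where it is large. These losses are then probed more often and for shorter times. About $\ell/r$ passes suffice for this. The stored probes expire when the iterate has moved a distance of order $\ell$, which happens $O(D^2/\ell^2)$ times. The two counts balance at $\ell=rM^{2/3}$.

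Given $\Delta>0$ and a small $\delta>0$, set

$$\ell=rM^{2/3},\quad\Lambda=\log_2(4n),\quad a=\frac{\delta^2}\Lambda,\quad\bar\sigma=a\min\Big\{\frac1L,\frac{r^2}\Delta\Big\},\quad H=\frac{D^2}{\delta\Delta},\quad q=\frac{\Lambda\bar\sigma\ell}{\delta rH}.$$

These choices give

$$q\le\frac{\delta^2r\ell}{D^2},\qquad qH=\frac{\Lambda M^{2/3}}{\delta}\,\bar\sigma,\qquad\frac{M^{2/3}}q=\frac1{\delta^2}\max\Big\{M^2,\frac{LD^2}\Delta\Big\}.\tag{5}$$

---

**Algorithm 2** One phase of Probing SVRG

To *reset*, set $\sigma_i=q\bar\sigma/(M^2\omega_i)$. For each $i$, store a dummy probe started at $\tilde w$, consisting of one atom $(\tilde w,0)$ of mass $\sigma_i$.

To *restart*, replace both $w$ and $\tilde w$ by the projection of $(w+\tilde w)/2$ on $B(w^0,D)$, then reset.

1. Set $w=\tilde w=w^0$ and $\omega_i=1$. Reset.
2. Repeat the following. Let $\eta=n/\sum_i\sigma_i^{-1}$ and $p_i=\eta/(n\sigma_i)$. With probability $1-q$ do (a), and otherwise do (b).
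   - (a) *Step.* Draw $i\sim p$. Run Probe$(i,w,\sigma_i)$ and complete it with the stored probe. Set $w\leftarrow w-\beta\tilde Y_i$. Restart if $\|w-\tilde w\|>\ell/128$.
   - (b) *Pass.* Run and complete Probe$(i,w,\sigma_i)$ for every $i$.
     - i. Record the probability measures $\tilde\nu_i/\sigma_i$, giving this pass weight $\eta$.
     - ii. Set $\omega_i\leftarrow\omega_i\big(1+\eta b_i/(\bar\sigma\ell)\big)$. Stop with failure if $\sum_i\omega_i>2n$.
     - iii. If the passes have total weight at least $qH$, stop. Return for each $i$ the weighted mean $(u_i,y_i)$ of its recorded measures.
     - iv. Let $\pi$ be the distribution with $\pi_i\propto1/\tau_i$. If the blocked probes have $\pi$-mass at least $1/2$, set $w\leftarrow w-\beta\sum_i\pi_iY_i$ and restart.
     - v. Otherwise store the uncompleted probes $\nu_i$ and set $\dfrac1{\sigma_i}\leftarrow\dfrac1{4\tau_i}+\dfrac1{4\eta}+\dfrac{\omega_i}{\bar\sigma}$.

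---

**Lemma 5.** *Suppose (2) holds with $n^{-1}\sum_ih_i\le\Delta$, and $\delta$ is below an absolute constant. With probability $1-O(\delta)$, Algorithm 2 returns a table of error at most $\Delta/10$. Its expected number of queries is at most*
$$nM^{2/3}+M^2+LD^2/\Delta$$
*times a fixed polynomial in $1/\delta$ and $\log\big(nM(2+LD^2/\Delta)\big)$.*

*Remark* 6. The algorithm uses no function values and no momentum. The proof of Lemma 5, given in Section 4, uses the losses only through (2).

**Theorem 7.** *For every finite $G$,*
$$\mathcal Q(G)\le(nM^{2/3}+M^2+\kappa)\,\mathrm{polylog}\big(2nM\kappa+G/(\mu r)\big).$$
*Moreover, $\mathcal Q(\infty)\le n(4M^2+1)+\mathcal Q(Lr)$.*

*Proof.* One pass at $w^0$ gives a table of error at most $GD$, by Lemma 3. Suppose we hold a table of error at most $\varepsilon>\mu r^2/32$, with means $\bar u$ and $\bar y$. We show how to halve $\varepsilon$.

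Subtract $\langle y_i-\bar y,\cdot\rangle$ from each $f_i$. This changes neither $P$ nor any smoothness constant. Since $\bar y$ is the mean of the $y_i-g_i$, Jensen's inequality gives $h(\bar y)\le\varepsilon$. By (1), the new gradients at $w^*$ satisfy $n^{-1}\sum_ih(g_i)\le4\varepsilon$.

We also have $\|\bar u-w^*\|^2\le2\varepsilon/\mu$. If $D^2\le2\varepsilon/\mu$, start from $w^0$ with distance bound $D'=D$. Otherwise start from $\bar u$ with $D'=\max\{r,\sqrt{2\varepsilon/\mu}\}$. In both cases $r\le D'\le D$ and $D'^2\le32\varepsilon/\mu$.

Apply Lemma 5 with $h_i=h(g_i)$ and $\Delta=5\varepsilon$, then undo the subtraction. The new table has error at most $\varepsilon/2$, and $LD'^2/\Delta=O(\kappa)$.

After $K=O(\log(2+GD/(\mu r^2)))$ phases we have $\varepsilon\le\mu r^2/32$, so $\bar u\in B(w^*,r/4)$. Take $\delta$ to be a small multiple of $1/K$. Abort any phase that exceeds $10K$ times its bound on expected cost. Markov's inequality and a union bound give success with probability at least $2/3$.

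For the second claim, let $v$ be the averaged subgradient at $w$. If $\|v\|>Lr$, then Lemma 3, Jensen's inequality and (1) give $\langle v,w-w^*\rangle\ge r\|v\|/2$. The step $w\leftarrow w-\frac r2v/\|v\|$ then lowers $\|w-w^*\|^2$ by at least $r^2/4$. Within $4M^2$ steps we reach $\|v\|\le Lr$. $\square$

The speedup $\mathcal S(r)$ of [1] involves the average of the $L_{i,r}$. The slack in (2) lets us use that average without knowing which losses are curved.

**Corollary 8.** *Suppose $f_i$ is $L_{i,r}$-smooth on $B(w^*,r)$, and only a bound $L\ge n^{-1}\sum_iL_{i,r}$ is given. Then $\tilde O\big(n(M^2+\kappa)^{1/3}+M^2+\kappa\big)$ queries suffice, with logarithms as in Theorem 7.*

*Proof.* Run each phase, and define $h$, with the radius $r'=\min\{r,\sqrt{2a\varepsilon/L}\}$. The proof of Lemma 3 gives (2) with $h_i=h(g_i)+L_{i,r}r'^2/(2a)$. The mean of these numbers is at most $5\varepsilon$. The first table is valid for $\varepsilon=2GD$, and shrinking $r'$ only lowers the error of a table. Finally, $(D'/r')^2\le M^2+16\kappa/a$. $\square$

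## 3 Limits of local smoothness

By scaling we may take $\mu=1$ and choose $r$ freely. We start at $w^0=0$, and the oracle returns the subgradient of least norm. We treat the output as one more query, and show that it misses even $B(w^*,r)$.

We may assume that all queries have norm at most $4D$. Indeed, replace each $\phi_i$ below by $\max\{\phi_i,\ C(\|w\|^2-9D^2)\}$. For large $C$ this changes nothing on $B(0,2D)$. Outside $B(0,4D)$ it is a known function, and inside it can be simulated by one query to $\phi_i$.

Each instance is built from vectors of $\mathbb R^N$, placed in $\mathbb R^d$ by a uniformly random isometry $U$. We keep $N$ and the number of queries fixed, and let $d\to\infty$. The following is the usual rotation argument [12, 13].

**Lemma 9.** *Let a simulated oracle maintain subspaces $V_0\subset V_1\subset\cdots$ of $\mathbb R^N$. Suppose $V_t$ is determined by the first $t$ queried indices and by randomness independent of $U$. Suppose the $t$-th answer depends on $U$ only through $U|_{V_t}$. Then for every fixed $v$ and $\epsilon>0$, with probability tending to one, all queries $w_t$ satisfy*
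$$|\langle Uv,w_t\rangle|\le4D\,\|\Pi_{V_{t-1}}v\|+\epsilon.$$

*Proof.* Condition on the independent randomness and on the part of $U$ exposed before query $t$. Then $w_t$ is fixed, and $U$ on $V_{t-1}^\perp$ is a uniform isometry into $(UV_{t-1})^\perp$. The component of $v$ in $V_{t-1}^\perp$ contributes a term with second moment at most $16D^2\|v\|^2/(d-N)$. $\square$

*Remark* 10. We identify $v$ with $Uv$, and $e_1,e_2,\dots$ denote orthonormal vectors. In each case we check that the simulated answers are correct on the event of Lemma 9. The real and simulated runs then coincide, and averaging yields a fixed hard instance.

### 3.1 Acceleration fails outside the ball

**Theorem 11.** *If $M\ge3$ and $G\ge3\sqrt\kappa\,\mu r$, then $\mathcal Q(G)=\Omega(\kappa)$. If $M\ge10$ and $G\ge10M^2\mu r$, then $\mathcal Q(G)=\Omega(M^2)$.*

*Proof.* All losses equal one function $\phi$. For an integer $T$ and a tiny $\epsilon>0$, let
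$$l_k(w)=-\langle e_k,w\rangle-3k\epsilon,\qquad l(w)=\max_{k\le T}l_k(w).$$
Take $V_t=\mathrm{span}(e_1,\dots,e_t)$ and consider queries $t\le T/2$. By Lemma 9 we may assume $|\langle e_k,w_t\rangle|\le\epsilon$ for all $k\ge t$. Near $w_t$, the function $l$ then depends only on $e_1,\dots,e_t$. It suffices to build $\phi$ so that near such points it is a known function of $l(w)$ and $w$, and so that these points miss the ball.

*The bound $\Omega(\kappa)$.* We smooth $l$ near the optimum only. Let $\bar w=T^{-1/2}\sum_ke_k$. Let $\chi\ge0$ be a smooth radial bump equal to $1$ on $B(\bar w,0.5)$ and to $0$ outside $B(\bar w,0.6)$. Its Hessian has norm at most $2\lambda$, for an absolute constant $\lambda$. With $A=(1+\lambda)\sqrt T$, put

$$\phi(w)=\max_{\alpha\ge0,\ \sum\alpha_k=1}\Big\{A\sum_k\alpha_kl_k(w)-\frac{\chi(w)}2\|\alpha\|^2+\frac\lambda2\|w\|^2\Big\}.$$

Each function in the maximum is convex in $w$, because $\|\alpha\|\le1$. On $B(\bar w,0.5)$ the maximand is $1$-strongly concave in $\alpha$, so $P$ is $(A^2+\lambda+1)$-smooth there. We can keep this constant at most $\kappa$ with $T=\Omega(\kappa)$; the claim is trivial for bounded $\kappa$.

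For $\epsilon=0$, the maximizing $\alpha$ at $\bar w$ is uniform, and $\nabla P(\bar w)=0$. So for small $\epsilon$ we have $\|w^*-\bar w\|<0.1$, by strong convexity. The problem is then locally smooth with $r=0.4$, and $\|w^*\|\le3r$. The initial gradient has norm $A\le3\sqrt\kappa\,r$.

Each query satisfies $\|w_t-\bar w\|^2\ge\frac T2(T^{-1/2}-\epsilon)^2>0.36$. It therefore misses $B(w^*,r)$, and near it $\phi=Al+\frac\lambda2\|\cdot\|^2$.

*The bound $\Omega(M^2)$.* Take $r=1$, $T=\lfloor M^2/9\rfloor$, $w^*=3\sum_ke_k$, and
$$\phi(w)=\max\{-\langle w^*,w\rangle,\ 10M^2(1+l(w))\}.$$
On $B(w^*,1)$ the first term is at least $-2M^2$ and the second is at most $-10M^2$. So $\phi$ is affine there, and $w^*$ is the optimum. At each query the first term is at most $4M^2$ and the second exceeds $5M^2$. The initial gradient has norm $10M^2$. Each query misses the ball, because $|\langle e_T,w_t\rangle|\le\epsilon$. $\square$

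### 3.2 The number of passes

**Theorem 12.** *Let $M\ge10$. The following hold even for losses that are affine on $B(w^*,r)$.*

*(a) If $G\ge M^2\mu r$, then $\mathcal Q(G)=\Omega(nM^{2/3})$.*

*(b) If $T$ is an integer with $1\le T\le M^2/16-1$, and $G\ge8(8nM)^T\mu r$, then $\mathcal Q(G)\ge nT$. In particular, $\mathcal Q(\infty)=\Omega(nM^2)$.*

*Proof.* Take $r=1$. Both instances are specified by a number $\theta>0$ and a target $w^*=\sum_{k=1}^{T+1}w_k^*e_k$ with positive coordinates. Define $c_{T+1}=0$ and $\theta c_{k-1}=c_k+w_k^*$. The losses are

$$\phi_i(w)=-\theta c_0\langle e_1,w\rangle+\sum_{k=1}^Tc_{ik}\big(\langle v_{ik},w\rangle-1\big)_+,$$

with $c_{ik}\ge0$ and $v_{ik}$ chosen so that

$$n^{-1}\sum_ic_{ik}v_{ik}=c_k(e_k-\theta e_{k+1}).$$

If all hinges are active on $B(w^*,1)$, then the losses are affine there and the recursion gives $\nabla P(w^*)=0$. The initial gradient has norm $\theta c_0$.

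*(a)* Let $\theta=1$, $T+1=\lfloor(M/3)^{2/3}\rfloor$, $w_k^*=3(T+2-k)$ and $v_{ik}=e_k-e_{k+1}$. Give hinge $k$ to an independent uniform index $i_k$, by setting $c_{ik}=nc_k1_{\{i=i_k\}}$. Then $\|w^*\|\le M$ and $c_0\le M^2$. Since $\langle v_{ik},w^*\rangle=3$, all hinges are active on the ball.

The simulation starts at level $1$. At level $k$ we take $V=\mathrm{span}(e_1,\dots,e_k)$, and a query to $i_k$ raises the level by one. Hinges beyond $k$ are orthogonal to $V$, so they are inactive at the query and may be omitted.

Given the past, the time spent at each level stochastically dominates a uniform variable on $\{1,\dots,n\}$. A sum of $T$ independent such variables is symmetric about $T(n+1)/2$. So after $nT/2$ queries the level is at most $T$ with probability at least $1/2$. In that case $e_{T+1}\perp V$ and the output misses the ball.

*(b)* Here each new direction is split into $n$ shares, as in additive secret sharing, and all the shares are needed to find it. Let $\theta=1/(8nM)$, $w_k^*=4$ and $c_{ik}=c_k$. With further orthonormal vectors $z_{ik}$, put

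$$\xi_{ik}=z_{ik}-n^{-1}\sum_jz_{jk}-\theta e_{k+1},\qquad v_{ik}=e_k+\xi_{ik}.$$

Then $\|w^*\|\le M$ and $\theta c_0=4\sum_{j=0}^T\theta^{-j}\le8(8nM)^T$. Also $\|v_{ik}\|<2$ and $\langle v_{ik},w^*\rangle\ge3$, so all hinges are active on the ball.

At level $k$, let $J$ be the set of indices queried during that level. Let $V$ be spanned by $e_1,\dots,e_k$, all $\xi_{ij}$ with $j<k$, and the $\xi_{ik}$ with $i\in J$. The level rises when $J$ contains all $n$ indices.

Before each query, some index $j$ lies outside $J$. Consider a combination $\sum_{i\in J}\alpha_i\xi_{ik}$. Its coordinate along $z_{jk}$ is $-\sum\alpha_i/n$, and its coordinate along $e_{k+1}$ is $-\theta\sum\alpha_i$. The other generators of $V$ are orthogonal to both directions. Hence
$$\|\Pi_Ve_{k+1}\|\le n\theta=1/(8M).$$
The vectors $v_{i,k+1}$ have the same projection on $V$, and later ones are orthogonal to $V$. By Lemma 9, every hinge beyond $k$ is inactive at the query. The answer therefore depends only on $V$ and on the queried share $\xi_{ik}$, as required.

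After fewer than $nT$ queries the level is at most $T$. The output then has coordinate less than $1$ along $e_{T+1}$, while $w_{T+1}^*=4$. $\square$

*Remark* 13. The upper bounds include the losses $\phi_i(x_i^\top w)$ of [1]. The lower bounds use general convex losses, so they do not limit methods that read the vectors $x_i$ directly. We have not determined the powers of the logarithms, or the exact cost when $G$ is superpolynomial but too small for (b) to give $nM^2$.

## 4 Proof of Lemma 5

*Proof.* The state before iteration $t$ determines the probes of all $n$ losses, whether or not they are run. We index their statistics by $it$. For any $X_t\ge0$ determined by that state,

$$\mathbb E\sum_{t\text{ a pass}}X_t=q\,\mathbb E\sum_tX_t.\tag{6}$$

We prove all bounds for a run cut off after finitely many iterations. They do not depend on the cutoff, so monotone convergence removes it.

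*Invariants.* We always have $\sigma_i\le\bar\sigma/\omega_i\le\bar\sigma$, and $\sigma_i$ is at most four times the mass of the stored probe. Every probe starts within $\ell/128$ of $\tilde w$. So Lemma 4 applies whenever the stored probes are not dummies.

In step v the unblocked probes, which have $\tau_i=\sigma_i$, carry more than half of $\pi$. Hence $n^{-1}\sum_i1/\tau_i\le2/\eta$, and

$$\frac1{\eta^{\rm new}}\le\frac3{4\eta}+\frac2{\bar\sigma}\le\frac3{\sigma_i^{\rm new}}.\tag{7}$$

Thus $p_i\ge1/(3n)$. This also holds after a reset, where $p_i\propto\omega_i$.

*Time and weights.* The passes have total weight at most $qH+\bar\sigma\le2qH$. Each update of $\omega_i$ multiplies it by $1+x$ with $x\in[0,1]$, so $\omega_i\le4n$ throughout. Using $x\le\log_2(1+x)$ and (6),

$$\mathbb E\sum_t\eta_t\le2H,\qquad\mathbb E\sum_t\eta_tb_{it}\le\frac{\Lambda\bar\sigma\ell}q=\delta rH\quad\text{for every }i.\tag{8}$$

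*Steps.* Use the potential $\Phi=\frac12\|w-w^*\|^2+\frac12\|\tilde w-w^*\|^2$, which is initially at most $D^2$. Since $p_i\sigma_i=\eta/n$, we have $\sum_ip_i\sigma_ig_i=0$. By (3), a step lowers $\Phi$ in expectation by at least

$$\beta\Big[\frac12\sum_ip_i\tilde I_i-\frac\eta n\sum_ih_i\Big(7a+\frac{3b_i}r\Big)\Big].\tag{9}$$

*Dummy probes.* Since $\|\tilde w-w^*\|\le2D$, a dummy satisfies (4) up to an error of $\zeta_i=2D\|g_i\|+h_i+2\mu D^2$ per unit mass. Using it subtracts at most $\sigma_i\zeta_i$ from the right side of (3). By (1), the mean of the $\zeta_i$ is at most $3LD^2+3M\Delta\le6aD^2/\bar\sigma$.

While dummies are stored, $\eta\le q\bar\sigma/M^2$, so (9) loses at most $6aqr^2$. Let $S$ be the number of restarts. At most $S+1$ passes use dummies. By (6), the total expected loss is at most $6ar^2(\mathbb ES+1)$.

*Restarts.* By the parallelogram law, a restart lowers $\Phi$ by at least $\frac14\|w-\tilde w\|^2$. In (a) this is at least $2^{-16}\ell^2$.

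In step iv, the product $\pi_i\tau_i$ does not depend on $i$ and is at most $\bar\sigma/n$. Blocked probes have $Z\ge\ell^2$. By convexity and the uncompleted form of (3), the move lowers $\Phi$ by at least
$$\beta\big[\ell^2/8-\bar\sigma\Delta(7a+3\ell/r)\big]\ge\beta(1/8-10a)\ell^2\ge2^{-16}\ell^2.$$

*Summation.* Let $\mathcal I=\sum_t\sum_ip_{it}\tilde I_{it}$ and $\mathcal W=\sum_t\sum_ip_{it}W_{it}$. Add the estimates above, using (8), $q\le1/2$ and $\Phi\ge0$:

$$\frac\beta4\,\mathbb E\mathcal I+2^{-16}\ell^2\,\mathbb ES\le D^2+(14a+3\delta)\Delta H+6ar^2(\mathbb ES+1).$$

Here $\delta\Delta H=D^2$, and for small $\delta$ the last term in $\mathbb ES$ is absorbed on the left. Also $\mathcal W\le2\mathcal I+2\Delta\sum_t\eta_t$ by (1). Therefore

$$\mathbb E\mathcal I=O(D^2),\qquad\mathbb ES=O(M^{2/3}),\qquad\mathbb E\mathcal W=O(D^2/\delta).\tag{10}$$

*Cost.* By (7), we have $\eta\ge\bar\sigma/9$ once $O(\log(M^2/q))$ passes have followed a reset. The stopping rule allows at most $9qH/\bar\sigma+1$ passes with such $\eta$. By (5) and (10), the expected number of passes is $\tilde O(M^{2/3})$, where $\tilde O$ hides the factors allowed in the lemma. By (6), the expected number of iterations is $\tilde O(M^{2/3}/q)$. In particular, the algorithm stops almost surely.

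Since $p_i\ge1/(3n)$, Lemma 4 bounds the expected number of queries in one iteration by
$$(1+3nq)\Big(1+\frac2{ar^2}\sum_ip_iW_i\Big).$$
Summing over iterations with (10) and (5), the total is
$$(1+3nq)\,\tilde O\big(M^{2/3}/q+M^2\big)=\tilde O\big(nM^{2/3}+M^2+LD^2/\Delta\big).$$

*Success.* Since $\omega_i\le\bar\sigma/\sigma_i$ and $b_i\le W_i/r$, a pass raises the mean of the $\omega_i$ by at most $\sum_ip_iW_i/(r\ell)$. By (6), (5) and (10), the expected total increase is at most $q\,\mathbb E\mathcal W/(r\ell)=O(\delta)$. So step ii reports failure with probability $O(\delta)$.

Otherwise a table is returned. By convexity of $E_i$, its error is at most
$$\frac1{qH}\sum_{t\text{ a pass}}\sum_ip_{it}\tilde I_{it}.$$
This quantity has expectation $\mathbb E\mathcal I/H=O(\delta\Delta)$. By Markov's inequality, it exceeds $\Delta/10$ with probability $O(\delta)$. $\square$

## References

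[1] D. Vainsencher, H. Liu, T. Zhang. Local smoothness in variance reduced optimization. NIPS, 2015.

[2] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.

[3] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. JMLR, 2018.

[4] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim., 2019.

[5] C. Poon, J. Liang, C.-B. Schönlieb. Local convergence properties of SAGA/Prox-SVRG and acceleration. ICML, 2018.

[6] C. Fox, A. Mishkin, S. Vaswani, M. Schmidt. Glocal smoothness: Line search and adaptive step sizes can help in theory too! arXiv:2506.12648.

[7] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. COLT, 2021.

[8] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

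[9] M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171.

[10] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[11] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.

[12] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[14] B. Goujaud, A. Taylor, A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033.
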